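# The Limit of Policy Learning with Compliance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the maximin welfare of Chan, Marmer, and Song (2025) a policymaker can secure from data when she does not know how fast her estimators converge. Outcomes are bounded, covariates are continuous, and costs and the target covariate distribution are known. Near any baseline satisfying a support condition and a nondegeneracy condition, we find the exact fraction of welfare that can be guaranteed asymptotically at every fixed distribution. When compliance requires first-order stochastic dominance, this fraction has a closed form. It is below one whenever the budget binds and the positive returns of compliant groups are not all equal. In the same dominance setting, rules whose offers to noncompliant groups vanish guarantee no positive fraction. A linear program that hedges across estimated compliance sets approaches the bound. Under a first-stage rate condition, the same fraction is the exact price of unknown Hölder smoothness.

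**Key words:** Policy learning; Stochastic dominance; Universal consistency; Adaptation; Online knapsack

**JEL Classification:** C14, C21, C44, D81

## 1. Introduction

A budget for treatment offers is only useful if the offers are accepted. Chan, Marmer, and Song (2025), henceforth CMS, consider a policymaker (PM) who can learn outcome distributions from a source population but cannot learn preferences in the target population. They show that take-up is guaranteed in the groups whose violation of first-order stochastic dominance (FOSD), $\delta(x)$, is at most a known constant $\epsilon$. We call these groups *compliant*. The maximin policy serves them in decreasing order of their returns to treatment (RTT).

CMS estimate the compliance set by $\{\hat\delta\le\epsilon+\kappa_n\}$. Their analysis uses two pieces of information. The offset $\kappa_n$ is chosen from a known convergence rate, and their error bound vanishes only if $\delta(X)$ has no point mass. The second requirement is restrictive at $\epsilon=0$, the case of their numerical study, where the PM assumes only that utility is nondecreasing. There the whole compliance set is a point mass of $\delta(X)$.

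We ask what can be achieved with neither piece of information. Without the compliance issue, nothing would be lost in the limit, since regression functions can be estimated consistently under every distribution (Stone, 1977). With it, we find a loss that does not vanish, and we determine its size. We assume bounded outcomes, continuous covariates, and known costs and target covariate distribution. Our results concern arbitrarily small neighborhoods of a baseline. Baseline outcomes must stay above the lowest permitted outcome, optimal welfare must be positive, and compliant groups must have nonzero RTT.

First, we find the exact fraction $\Gamma$ of optimal welfare that a learning rule can guarantee asymptotically. Suppose that $\epsilon=0$ and that the budget $B$ is below the cost $T$ of all compliant groups with positive RTT. If $Q$ lists their RTTs in increasing order, indexed by cumulative cost, then

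$$\Gamma=\frac{B}{B+\int_B^T\big(1-Q(t-B)/Q(t)\big)\,dt}.$$

For every rule and every $\gamma>\Gamma$, there is one fixed distribution under which the rule earns less than the fraction $\gamma$ at infinitely many sample sizes. For example, $\Gamma\approx0.30$ if RTT is uniform on $[0,1]$ and the budget covers a tenth of the population.

Second, at $\epsilon=0$, a rule that eventually stops making offers to noncompliant groups guarantees no positive fraction. This includes the plug-in rule with any vanishing offset. With a binding budget, allowing a share $\omega$ of it to be wasted raises the best guarantee to exactly $\omega\Gamma$.

Third, suppose that the first stage has a polynomial rate over each Hölder class. On sequences of problems that a correctly tuned plug-in rule solves, a PM who does not know the Hölder exponent can guarantee exactly $\Gamma$.

The reason is that the data reveal how groups are ranked by their violations, but not where in this ranking compliance ends. The PM must therefore choose one allocation that does well against every cutoff. The same problem faces a seller of limited capacity whose stream of customers may stop at any time. Our general bound covers $\epsilon>0$ as well, but there it equals one unless $\delta(X)$ has a point mass at $\epsilon$.

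Our work belongs to the literature on statistical treatment rules (Manski, 2004; Kitagawa and Tetenov, 2018). The closest negative results are Stoye (2009), on minimax regret with unrestricted covariates, and Sun (2024), on the conflict between optimality and feasibility under estimated costs. Both concern uniform performance, so the unfavorable distribution may change with the sample size. Our first two results hold at a fixed distribution. Gur et al. (2022) show that unknown smoothness slows regret rates in contextual bandits. Here it costs a constant fraction of welfare.

Non-estimability at fixed distributions goes back to Le Cam and Schwartz (1960); see also Devroye and Lugosi (2002) and Cholaquidis et al. (2025). We borrow the diagonal method of this literature, and the hiding of structure at fine scales from Devroye (1982). Our construction also controls the limiting compliance set, which is what gives a sharp constant. The fragility of FOSD in the tails is discussed by Davidson and Duclos (2013). Offsets for flat level sets under known smoothness appear in Rigollet and Vert (2009).

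The deterministic problem behind $\Gamma$ comes from online allocation. The ratio $1/(1+\log R)$ in Theorem 2.2 is that of Zhou et al. (2008) and Ball and Queyranne (2009). Lan et al. (2008) and Im et al. (2021) obtain optimal ratios given bounds on the demand in each value class, and our closed form is a continuum counterpart of theirs. Our contribution is to show that such a ratio is the exact limit of learning from i.i.d. data.

Section 2 states the bounds. Section 3 constructs a matching rule and treats unknown smoothness. Section 4 evaluates the bound in two examples. All proofs are in the appendix.

## 2. An Efficiency Bound for Treatment Assignments

### 2.1. The Objective and the Data

Covariates lie in $\mathcal X=[0,1]^{d_X}$ and outcomes in $[-M,M]$. All sets and functions are Borel. A *model* $F=(F_0,F_1)$ specifies the conditional CDFs of $Y(0)$ and $Y(1)$ given $X$. We fix a budget $B>0$, a constant $\epsilon\in[0,1/2]$, a bounded social objective $q(y,x)$, and a cost function with $0<\underline c\le c(x)\le\bar c$.

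**Assumption 2.1** (Sampling and Costs)**.**

(i) The PM observes i.i.d. source data $(X_i,D_i,Y_i)_{i=1}^n$ with $Y_i=Y_i(D_i)$. Assignment is unconfounded, with a fixed propensity score taking values in $(0,1)$.

(ii) The source covariate distribution $P$ has a bounded Lebesgue density, and the target covariate distribution satisfies $P_T\ll P$.

(iii) The PM knows the cost measure $\mu(dx):=c(x)P_T(dx)$.

Condition (iii) sets aside the feasibility problem of Sun (2024). It strengthens our impossibility results, and our matching rule uses it. We write $\|\cdot\|$ for the $L^1(\mu)$ norm.

The RTT is $\rho(x):=\mathbf E[q(Y(1),x)-q(Y(0),x)\mid X=x]/c(x)$, so that $|\rho|\le\bar\rho:=2\sup|q|/\underline c$. Let $\Delta:=F_1-F_0$, and let $z^+$ and $z^-$ denote positive and negative parts. We measure violations by

$$v(x):=\int_{-M}^M\big((1-\epsilon)\Delta(y\mid x)^+-\epsilon\,\Delta(y\mid x)^-\big)\,dy .$$

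In the notation of CMS, $v=(\delta-\epsilon)\int|\Delta|\,dy$. Their compliance set is $Z:=\{v\le0\}$, and we let $S:=\{v<0\}$. Note that $S$ is empty when $\epsilon=0$.[^1]

[^1]: The condition $v\le 0$ characterizes acceptance by all nondecreasing utilities $h$ with $\epsilon\sup h'\le(1-\epsilon)\inf h'$ (Leshno and Levy, 2002). The constant $(2-\epsilon)/\epsilon$ printed in CMS corresponds to the threshold $\epsilon/2$. This only relabels $\epsilon$.

Let $\mathcal G$ be the set of policies $g:\mathcal X\to[0,1]$ with $\int g\,d\mu\le B$. By Lemma 2.2 of CMS, the worst-case welfare gain from $g\in\mathcal G$ is

$$W(g;F):=\int g\,(\rho^+\mathbf 1_Z-\rho^-)\,d\mu .$$

For bounded $f\ge0$, define the knapsack value $V(f):=\sup_{g\in\mathcal G}\int gf\,d\mu$. The maximin welfare is $W^*(F):=V(\rho^+\mathbf 1_Z)$.

### 2.2. Local Efficiency

A *rule* $\hat g=(\hat g_n)$ assigns a policy in $\mathcal G$ to each sample, jointly measurably in the sample and $x$. Since $W$ is linear in $g$, further randomization adds nothing. When $W^*(F)>0$, the *efficiency* of a rule is

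$$e_n(\hat g;F):=\mathbf E_F[W(\hat g_n;F)]\,/\,W^*(F).$$

Let $\mathcal N_r(F)$ contain the models whose conditional distributions are within total variation distance $r$ of those of $F$ at every $x$. Define

$$\mathcal E_r(\hat g;F):=\inf\Big\{\liminf_{n\to\infty}e_n(\hat g;F'):F'\in\mathcal N_r(F),\ W^*(F')>0\Big\}.$$

This criterion is generous to the PM. She may know the baseline $F$, the radius may be tiny, and the truth stays fixed as the sample grows.

**Assumption 2.2** (Baseline)**.**

(i) For some $\ell>0$, all conditional distributions of $F$ are supported in $[-M+\ell,M]$.

(ii) $W^*(F)>0$ and $\mu(Z\cap\{\rho=0\})=0$.

Condition (i) says that the PM cannot exclude an outcome worse than those that occur at the baseline. It can always be arranged by enlarging $M$. From now on, $\rho,v,S,Z$ refer to the baseline unless stated otherwise.

Our unfavorable models add a rare side effect. For $a:\mathcal X\to[0,1]$, let $F^a$ be obtained from $F$ by replacing $Y(1)$ with $-M$ with probability $a(X)$. Its RTT, violation, and compliance set are denoted $\rho^a$, $v^a$, and $Z^a$.

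### 2.3. The Bound

For $w:\mathcal X\to[0,1]$, let

$$J(f,w):=\int_0^1V(f\mathbf 1\{w>u\})\,du .$$

For sets $S'\subseteq Z'$, let $\Gamma(f;S',Z')$ be the largest $\gamma\in[0,1]$ such that

$$V(fw)\ge\gamma J(f,w)\quad\text{for all } w \text{ with }\mathbf 1_{S'}\le w\le\mathbf 1_{Z'}. \tag{2.1}$$

We set $\Gamma(F):=\Gamma(\rho^+;S,Z)$. To interpret (2.1), imagine that the compliance set is $\{w>U\}$ with $U$ uniform on $[0,1]$. A PM who observes $U$ earns $J(f,w)$ on average, and one who does not earns $V(fw)$.

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold. For every rule $\hat g$, every $r\in(0,1)$, and every $\gamma>\Gamma(F)$, there is a continuous $a:\mathcal X\to[0,r]$ such that $W^*(F^a)>0$ and*

$$\liminf_{n\to\infty}e_n(\hat g;F^a)<\gamma .$$

*In particular, $\mathcal E_r(\hat g;F)\le\Gamma(F)$.*

Theorem 3.1 shows that the bound is sharp. The function $a$ is built in stages. Each stage finds a cutoff against which the rule does badly. It then lowers the side-effect risk for most groups before that cutoff and moves the risk onto a thin set that the sample cannot resolve. The groups whose risk is lowered infinitely often are compliant in the limit. They end at the largest cutoff that recurs infinitely often, so the rule does badly against the true compliance set infinitely often.

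### 2.4. First-Order Stochastic Dominance

If $\mu(v=0)=0$, then (2.1) gives $\Gamma(F)=1$. The case $\epsilon=0$ is the opposite extreme, since $v=0$ throughout $Z$. Define

$$T:=\mu(Z\cap\{\rho>0\}),\qquad H(z):=\mu(Z\cap\{0<\rho\le z\}).$$

Let $Q(t):=\inf\{z:H(z)\ge t\}$ for $0<t\le T$, let $Q(t):=0$ for $t\le0$, and put

$$K:=\int_0^T\Big(1-\frac{Q(t-B)}{Q(t)}\Big)dt .$$

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2 hold and $\epsilon=0$. Then $\Gamma(F)=B/\max\{B,K\}$. Moreover:*

*(i) $\Gamma(F)<1$ if and only if $T>B$ and $\rho$ is not $\mu$-a.e. constant on $Z\cap\{\rho>0\}$.*

*(ii) If $R:=Q(T)/Q(0+)$ is finite, then $\Gamma(F)\ge1/(1+\log R)$. If $Q$ is also continuous on $(0,T]$, then $\Gamma(F)\to1/(1+\log R)$ as $B\downarrow0$.*

Thus, whenever the PM has a real prioritization problem among compliant groups, no rule is consistent throughout any neighborhood of the baseline.

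### 2.5. Limits on Wasted Offers

We say that a rule has *waste at most $\omega$* on $\mathcal N_r(F)$ if, for every $F'\in\mathcal N_r(F)$ with compliance set $Z'$,

$$\limsup_{n\to\infty}\mathbf E_{F'}\int_{\mathcal X\setminus Z'}\hat g_n\,d\mu\le\omega B .$$

The case $\omega=0$ is a weak, asymptotic form of the compliance guarantee.

**Theorem 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold, $\epsilon=0$, and $\omega\in[0,1]$. Every rule with waste at most $\omega$ on $\mathcal N_r(F)$ satisfies $\mathcal E_r(\hat g;F)\le\omega B/K$. If $T>B$, the supremum of $\mathcal E_r(\hat g;F)$ over these rules converges to $\omega\Gamma(F)$ as $r\downarrow0$.*

Consider a rule that makes offers only where $\hat\delta\le\kappa_n$, as the CMS rule does at $\epsilon=0$. Suppose that, throughout the neighborhood, its CDF estimates are consistent in $L^1(dy\,d\mu)$ and its possibly data-driven offset tends to zero in probability. Then its waste is zero, and so it guarantees no positive fraction of welfare. This does not contradict the theorems of CMS, whose bounds do not vanish in this case.

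## 3. Empirical Implementation

### 3.1. A Hedged Rule

Partition $\mathcal X$ into cubes of side $h_n$, where $h_n\to0$ and $nh_n^{d_X}\to\infty$. In each cube, compute $\hat v$ from the empirical CDFs of the two arms, and let $\hat\rho$ be the difference between their averages of $q(Y_i,X_i)/c(X_i)$. Empty averages are zero. Define $\hat A_t:=\{\hat v\le t\}$.

The *plug-in rule with offset $t$* attains $V(\hat\rho^+\mathbf 1_{\hat A_t})$ and makes offers only on $\hat A_t\cap\{\hat\rho>0\}$. The *hedged rule* $\hat g^\kappa$ competes with a whole range of offsets. It chooses $g\in\mathcal G$ and $\gamma\in[0,1]$ to maximize $\gamma$ subject to

$$\int_{\hat A_t}g\hat\rho^+d\mu\ \ge\ \gamma\,V(\hat\rho^+\mathbf 1_{\hat A_t})\qquad\text{for all }t\in[-\kappa,\kappa]. \tag{3.1}$$

Here $g$ is constant on cubes and vanishes outside $\hat A_\kappa\cap\{\hat\rho>0\}$. There are finitely many distinct sets $\hat A_t$, so this is a finite linear program. We break ties lexicographically and denote its value by $\hat\gamma_n$. The constant $\kappa>0$ stays fixed as $n$ grows.

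**Lemma 3.1.** *Let $F'$ be any model, with RTT $\rho'$ and violation $v'$. Suppose that $g\in\mathcal G$ vanishes on $\{\hat\rho\le0\}$ and satisfies the inequality in (3.1) for some $t>0$ and $\gamma\in[0,1]$. Then*

$$W(g;F')\ge\gamma W^*(F')-3\|\hat\rho-\rho'\|-2\bar\rho\Big(\mu(0<v'\le2t)+\frac{\|\hat v-v'\|}{t}\Big).$$

The plug-in rule obtains $\gamma=1$ for one offset, which must vanish more slowly than the estimation error. The hedged rule obtains $\gamma=\hat\gamma_n$ for the best offset in $(0,\kappa]$ without having to find it.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds.*

*(i) Let $F$ satisfy Assumption 2.2 and let $\eta>0$. For every sufficiently small $\kappa>0$, there is $r>0$ with $\mathcal E_r(\hat g^\kappa;F)\ge\Gamma(F)-\eta$. Consequently,*

$$\lim_{r\downarrow0}\ \sup_{\hat g}\ \mathcal E_r(\hat g;F)=\Gamma(F).$$

*(ii) Let $F'$ be any model with $W^*(F')>0$ whose RTT lies in $[\underline\rho,R\underline\rho]$ for some $\underline\rho>0$. Then $\liminf_n e_n(\hat g^\kappa;F')\ge1/(1+\log R)$ for every $\kappa>0$.*

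Given $\kappa$, the rule uses neither the baseline nor any smoothness information.

### 3.2. Choice of the Offset under Unknown Smoothness

The function $a$ in Theorem 2.1 is only continuous. One might hope to choose the offset adaptively across Hölder classes, as one chooses a bandwidth. For $s\in(0,1]$, let $\mathcal H(s)$ contain the functions $a:\mathcal X\to[0,1]$ with $|a(x)-a(x')|\le|x-x'|_\infty^s$.

**Assumption 3.1** (First-Stage Rates)**.** For each $s\in(0,1]$, there is $\beta(s)>0$ such that

$$\sup_{a\in\mathcal H(s)}\mathbf E_{F^a}\big[\|\hat v-v^a\|+\|\hat\rho-\rho^a\|\big]=o(n^{-\beta(s)}).$$

For example, suppose that the propensity score is constant, $dP_T/dP$ is bounded, and $q/c$ and $F$ are Lipschitz in $x$, the latter in total variation. The usual bias and variance bounds give an error of order $h_n^s+(nh_n^{d_X})^{-1/2}$, so $h_n\asymp n^{-1/(2d_X)}$ works for all $s$.

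We call a sequence $(a_n)$ *$s$-regular* if $a_n\in\mathcal H(s)$ for large $n$, and

$$\sup_x a_n(x)\to0,\qquad\liminf_nW^*(F^{a_n})>0,\qquad\mu\big(0<v^{a_n}\le2n^{-\beta(s)}\big)\to0 .$$

The last condition says that almost all violations are large enough to be detected at smoothness $s$.

**Theorem 3.2.** *Suppose that Assumptions 2.1, 2.2, and 3.1 hold.*

*(i) Along every $s$-regular sequence, the efficiency of the plug-in rule with offset $n^{-\beta(s)}$ tends to one.*

*(ii) When $s$ is unknown,*

$$\sup_{\hat g}\ \inf_{s\in(0,1]}\ \inf_{(a_n)\ s\text{-regular}}\ \liminf_{n\to\infty}e_n(\hat g;F^{a_n})=\Gamma(F).$$

Part (i) shows that a point mass at the compliance boundary is harmless when the rate is known. Part (ii) shows that this knowledge is worth exactly the fraction $1-\Gamma(F)$ of welfare. Its proof uses arbitrarily small exponents. We do not determine the value when $s$ has a known positive lower bound.

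## 4. Numerical Illustration

Let $\epsilon=0$, $c=1$, $q(y,x)=y$, and $M=2$. Let $X$ be uniform on $[0,1]$ in both populations. Given $X=x$, let $Y(0)$ be uniform on $[0,1]$ and $Y(1)$ uniform on $[x,1+x]$. Every group is compliant and $Q(t)=t$, so Theorem 2.2 gives $\Gamma(F)=1/(1+\log(1/B))$ for $B<1$.

| Budget $B$ | 0.50 | 0.25 | 0.10 | 0.01 |
|---|---|---|---|---|
| Best guarantee $\Gamma(F)$ | 0.591 | 0.419 | 0.303 | 0.178 |

The guarantee falls with the budget because scarce offers must be spread over more possible cutoffs.

In Model A of CMS, with $B=0.1$ and $\epsilon=0$, the compliance set is approximately $[0.517,1]$. Here $T\approx0.30$, and RTT on the compliance set ranges from about $0.71$ to $1.10$. Numerical integration gives $K\approx0.127$ and $\Gamma(F)\approx0.79$. Hedging therefore raises the local guarantee from zero to about 79 percent, and no rule raises it further.

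## Appendix A. Proofs

We repeatedly use $|V(f)-V(f')|\le\|f-f'\|$. Filling the budget in decreasing order of $f$ gives

$$V(f)=\int_0^\infty\min\{B,\mu(f>z)\}\,dz. \tag{A.1}$$

Under $F^a$, the CDF difference is $\Delta+a(1-F_1)$. On $[-M,-M+\ell)$ it equals $a$, whereas $\Delta=0$ there. The integrand defining $v$ is nondecreasing and 1-Lipschitz in $\Delta$. Hence

$$v+\ell a/2\le v^a\le v+2Ma,\qquad|\rho^a-\rho|\le\bar\rho a. \tag{A.2}$$

For $\eta\in(0,1)$, let $\mathcal A_\eta$ be the set of continuous functions $\mathcal X\to[0,\eta]$. We give it the weak topology, generated by the maps $a\mapsto\int a\phi\,dP$ for $\phi\in L^1(P)$. If $(\phi_l)$ is dense in the unit ball of $L^1(P)$, this topology is induced by the pseudometric

$$\operatorname{dist}(a,a'):=\sum_{l\ge1}2^{-l}\Big|\int(a-a')\phi_l\,dP\Big| .$$

**Lemma A.1.** *Let $A_1\subseteq\dots\subseteq A_m\subseteq\mathcal X$. Suppose that for each $n$, the open sets $O_{n,1},\dots,O_{n,m}\subseteq\mathcal A_\eta$ cover the strictly positive functions in $\mathcal A_\eta$. Then there are $a\in\mathcal A_\eta$ and $j\le m$ such that $P(\{a=0\}\triangle A_j)\le\eta$ and $a\in O_{n,j}$ for infinitely many $n$.*

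**Proof:** Put $A_0=\varnothing$ and $A_{m+1}=\mathcal X$. Choose compact *cores* $C_i\subseteq A_i\setminus A_{i-1}$, $i\le m+1$, with total probability at least $1-\eta/2$. For $k\ge0$, set

$$p_k:=\eta2^{-k-3},\qquad\lambda_k:=\eta2^{-k-2}p_k/m .$$

We start from $a_1\equiv\lambda_0$. Throughout the construction, the current function equals $\lambda_k$ on any core that has been lowered $k$ times.

*Step 1: Lowering a core.* Suppose that $a$ is positive and continuous and equals $\lambda_k$ on a core $C$. For every $\zeta>0$, we construct a compact $C'\subseteq C$ and a positive continuous $a'$. The function $a'$ equals $\lambda_{k+1}$ on $C'$, equals $a$ on the other cores, and satisfies

$$P(C\setminus C')\le2p_kP(C),\qquad\sup|a'-a|\le\lambda_k/p_k,\qquad\operatorname{dist}(a,a')\le\zeta. \tag{A.3}$$

Fix $L$ with $2^{-L}<\zeta/2$. By Lyapunov's theorem, the range of a finite atomless vector measure is convex. Hence there is $E\subseteq C$ with $P(E)=p_kP(C)$ and $\int_E\phi_l\,dP=p_k\int_C\phi_l\,dP$ for $l\le L$. Let

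$$b:=(\lambda_k-\lambda_{k+1})(\mathbf 1_E/p_k-\mathbf 1_C).$$

Then $|b|\le\lambda_k/p_k\le 1$ and $\int b\phi_l\,dP=0$ for $l\le L$. Also, $a+b=\lambda_{k+1}$ on $C\setminus E$, and $b\ge0$ elsewhere.

Choose compact sets $C'\subseteq C\setminus E$, $E'\subseteq E$, and $C''\subseteq\mathcal X\setminus C$, with $C''$ containing the other cores. By inner regularity, the complement $N$ of their union can be given arbitrarily small probability. The function $b$ is constant on each of these three disjoint compact sets. By Tietze's theorem, its restriction to their union has a continuous extension $b'$ with $|b'|\le\lambda_k/p_k$. Set

$$a':=\max\{a+b',\ \min(a,\lambda_{k+1})\}.$$

This function is positive and continuous, equals $a+b$ off $N$, and satisfies $|a'-a|\le|b'|$. Therefore $\operatorname{dist}(a,a')\le2^{-L}+2\max_{l\le L}\int_N|\phi_l|\,dP$, and (A.3) holds once $P(N)$ is small enough. We replace the core $C$ by $C'$.

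*Step 2: Iteration.* We only lower the first $m$ cores. The changes in the supremum norm then sum to at most $m\sum_k\lambda_k/p_k=\eta/2$. Thus all functions in the construction stay in $\mathcal A_\eta$ and converge uniformly. The cores lose total probability at most $\sum_k2p_k=\eta/2$.

Set $r_0=1$. Given $a_n$, choose $j_n$ with $a_n\in O_{n,j_n}$. Choose $0<r_n\le r_{n-1}/2$ so that $O_{n,j_n}$ contains the closed ball of radius $r_n$ around $a_n$. Lower each of the cores $1,\dots,j_n$ once, with $\zeta=r_n/(2m)$, and call the result $a_{n+1}$. The uniform limit $a$ satisfies $\operatorname{dist}(a,a_n)\le\sum_{k\ge n}r_k/2\le r_n$. Hence $a\in O_{n,j_n}$ for all $n$.

*Step 3: The zero set.* Let $j:=\limsup_nj_n$, so that $j_n=j$ infinitely often. Each core $i\le j$ is lowered infinitely often, so $a=0$ on the intersection of its successive versions. Each core $i>j$ is lowered finitely often, so $a>0$ on its final version. These limiting cores have total probability at least $1-\eta$, and $\{a=0\}$ agrees with $A_j$ on their union. ■

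**Proof of Theorem 2.1:** Let $f=\rho^+$ and fix $\gamma'\in(\Gamma(F),\gamma)$. There is $w$ with $\mathbf 1_S\le w\le\mathbf 1_Z$ and $V(fw)<\gamma'J(f,w)$. (If $\gamma'>1$, take $w=\mathbf 1_Z$.) Rounding $w$ down to a multiple of $1/m$ changes both sides by $O(1/m)$. We may therefore assume that $w=m^{-1}\sum_{j\le m}\mathbf 1_{A_j}$ with $S\subseteq A_1\subseteq\dots\subseteq A_m\subseteq Z$.

Write $V_j:=V(f\mathbf 1_{A_j})$, so that $J(f,w)=m^{-1}\sum_jV_j$. Every $g\in\mathcal G$ has $\int gfw\,d\mu<\gamma'J(f,w)$, and hence

$$\int_{A_j}gf\,d\mu<\gamma'V_j\quad\text{for some }j. \tag{A.4}$$

Any such $j$ has $V_j>0$.

Define $\Phi_{n,j}(a):=\mathbf E_{F^a}\int_{A_j}\hat g_nf\,d\mu$. Conditioning on the covariates and on the set $I$ of observations whose $Y(1)$ is replaced gives

$$\Phi_{n,j}(a)=\sum_{I\subseteq\{1,\dots,n\}}\int\psi_I(x_1,\dots,x_n)\prod_{i\in I}a(x_i)\prod_{i\notin I}(1-a(x_i))\,dP^n, \tag{A.5}$$

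where $0\le\psi_I\le\bar\rho B$ does not depend on $a$. Each term would be weakly continuous in $a$ if $\psi_I$ were a finite sum of products of functions of the individual $x_i$. Such sums are dense in $L^1(P^n)$, and the resulting approximation is uniform in $a$. Thus $\Phi_{n,j}$ is weakly continuous.

The sets $O_{n,j}:=\{a\in\mathcal A_\eta:\Phi_{n,j}(a)<\gamma'V_j\}$ are therefore open. They cover $\mathcal A_\eta$, by (A.4) applied to $\mathbf E_{F^a}\hat g_n\in\mathcal G$. Let $a$ and $j$ be given by Lemma A.1.

We now compare $Z^a$ with $A_j$, using only that $\sup a\le\eta$ and $P(\{a=0\}\triangle A_j)\le\eta$. By (A.2), $Z^a$ lies in $Z$, contains $\{v\le-2M\eta\}$, and agrees with $\{a=0\}$ on $\{v=0\}$. Hence

$$Z^a\triangle A_j\subseteq\{-2M\eta<v<0\}\cup(\{a=0\}\triangle A_j).$$

Since $\mu\ll P$, it follows that $\|(\rho^a)^+\mathbf 1_{Z^a}-f\mathbf 1_{A_j}\|\le\theta(\eta)$, where $\theta$ does not depend on $a$ or $j$ and $\theta(\eta)\to0$ as $\eta\downarrow0$. When $\theta(\eta)$ is below every positive $V_j$, we obtain

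$$W^*(F^a)\ge V_j-\theta(\eta)>0,\qquad e_n(\hat g;F^a)\le\frac{\Phi_{n,j}(a)+\theta(\eta)}{V_j-\theta(\eta)}. \tag{A.6}$$

We have $\Phi_{n,j}(a)<\gamma'V_j$ infinitely often. Taking $\eta\le r$ small enough completes the proof. ■

**Proof of Theorem 2.2:** We prove that $\Gamma(f;\varnothing,Z)=B/\max\{B,K\}$ for any bounded $f\ge0$ and any set $Z$, with $T,H,Q,K$ computed from $f$. We may replace $f$ by $f\mathbf 1_Z$ and assume $T>0$.

For the lower bound, it suffices to verify (2.1) when $w$ takes finitely many values. For $z>0$, let $g_z$ serve the set $\{f>z\}$ in decreasing order of $w$ until the budget is exhausted, with a uniform lottery at the last level reached. Then

$$\int_{\{w>u\}}g_z\,d\mu=\min\{B,\mu(f>z,\,w>u)\}.$$

Let $\bar g:=f^{-1}\int_0^\infty g_z\,dz$ on $\{f>0\}$, and $\bar g:=0$ elsewhere. Since $g_z\le\mathbf 1\{f>z\}$, we have $\bar g\le1$. Integrating the last display over $z$ and $u$ and using (A.1) gives $\int\bar gfw\,d\mu=J(f,w)$.

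Among policies in $\mathcal G$ supported on $\{f>z\}$, the integral $\int(g/f)\,d\mu$ is largest when the smallest values of $f$ are served first. Therefore,

$$\int\bar g\,d\mu\le\int_0^\infty\!\!\int_0^T\frac{\mathbf 1\{H(z)<t\le H(z)+B\}}{Q(t)}\,dt\,dz=K .$$

The equality holds because the condition in the indicator is equivalent to $Q(t-B)\le z<Q(t)$. Thus $B\bar g/\max\{B,K\}\in\mathcal G$, which proves the lower bound.

For the upper bound, let $w_z:=\min\{1,z/f\}\mathbf 1\{f>0\}$. Then $fw_z\le z$, so $V(fw_z)\le zB$. Serving the highest values below $y$ gives

$$V(f\mathbf 1\{f<y\})=\int_0^T\mathbf 1\{Q(t)<y\}\,(Q(t)-Q(t-B))\,dt .$$

Put $y=z/u$ and integrate over $u\in(0,1)$. By monotone convergence,

$$\frac{J(f,w_z)}{z}=\int_0^T\frac{Q(t)-Q(t-B)}{\max\{z,Q(t)\}}\,dt\ \longrightarrow\ K\quad\text{as }z\downarrow0. \tag{A.7}$$

Hence $\Gamma(f;\varnothing,Z)\le B/K$, and the formula follows.

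If $T\le B$, then $K=T$. Otherwise $K-B=\int_B^T(1-Q(t-B)/Q(t))\,dt$. Since $Q$ is monotone, this vanishes if and only if $Q$ is constant on $(0,T)$. This proves (i). For (ii), it suffices to consider $T>B$. The inequality $1-y\le-\log y$ gives

$$K-B\le\int_{T-B}^T\log Q\,dt-\int_0^B\log Q\,dt\le B\log R .$$

If $Q$ is continuous, then $Q(t-B)/Q(t)\to1$ uniformly over $t\in(B,T]$ as $B\downarrow0$. Both inequalities are then equalities up to $o(B)$. ■

**Proof of Theorem 2.3:** Let $f=\rho^+\mathbf 1_Z$. Fix $\gamma'>\omega B/K$, and choose $\omega'>\omega$ with $\omega'B<\gamma'K$. By (A.7), rounding $w_z$ down for a small $z$ gives $w=m^{-1}\sum_j\mathbf 1_{A_j}$, with nested $A_j\subseteq Z$, such that $fw\le z$ and $z\omega'B<\gamma'J(f,w)$. Hence (A.4) holds for every policy with $\int g\,d\mu\le\omega'B$.

Let $\eta\le r$. If $a\in\mathcal A_\eta$ is strictly positive, then $Z^a$ is empty, by (A.2) and $v\ge0$. The waste condition implies $\int\mathbf E_{F^a}\hat g_n\,d\mu\le\omega'B$ for all large $n$. Define $O_{n,j}$ as in the proof of Theorem 2.1. For every $n$, the open sets $\bigcup_{k\ge n}O_{k,j}$, $j\le m$, then cover the strictly positive functions.

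Lemma A.1 yields $a$ and $j$ with $P(\{a=0\}\triangle A_j)\le\eta$ and $\Phi_{k,j}(a)<\gamma'V_j$ for infinitely many $k$. The bound follows from (A.6) on letting $\eta\downarrow0$ and then $\gamma'\downarrow\omega B/K$.

Finally, $\omega\hat g^\kappa$ commits at most $\omega B$ in total, and its efficiency is $\omega$ times that of $\hat g^\kappa$. The last claim follows from Theorems 2.2 and 3.1(i). ■

**Proof of Lemma 3.1:** Let $Z'=\{v'\le0\}$. A point of $\hat A_t\triangle Z'$ satisfies $0<v'\le2t$ or $|\hat v-v'|>t$. By Markov's inequality,

$$b:=\|\hat\rho^+\mathbf 1_{\hat A_t}-(\rho')^+\mathbf 1_{Z'}\|\le\|\hat\rho-\rho'\|+\bar\rho\big(\mu(0<v'\le2t)+\|\hat v-v'\|/t\big).$$

By (3.1), $\int_{Z'}g(\rho')^+d\mu\ge\gamma(W^*(F')-b)-b$. Since $g$ vanishes where $\hat\rho\le0$, we also have $\int g(\rho')^-d\mu\le\|\hat\rho-\rho'\|$. Subtracting gives the result. ■

**Lemma A.2.** *Fix $0\le f\le\bar\rho$ and $S\subseteq Z$. For $0\le f'\le\bar\rho$ and $S'\subseteq Z'$, let*

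$$\mathsf D:=\|f'-f\|+\mu(S'\triangle S)+\mu(Z'\triangle Z)+\big|\mu(Z'\cap\{f'>0\})-\mu(Z\cap\{f>0\})\big| .$$

*Then $\liminf\Gamma(f';S',Z')\ge\Gamma(f;S,Z)$ as $\mathsf D\to0$.*

**Proof:** First suppose that $V(f\mathbf 1_S)>0$. Given $\mathbf 1_{S'}\le w'\le\mathbf 1_{Z'}$, put $w:=\mathbf 1_S+w'\mathbf 1_{Z\setminus S}$. The two functions agree outside $(S'\triangle S)\cup(Z'\triangle Z)$. With $b:=(1+\bar\rho)\mathsf D$, we obtain

$$V(f'w')\ge\Gamma(f;S,Z)J(f',w')-2b,\qquad J(f',w')\ge V(f\mathbf 1_S)-b .$$

These inequalities imply the claim.

Next suppose that $V(f\mathbf 1_S)=0$. Then $f=0$ a.e. on $S$, so $\Gamma(f;S,Z)=\Gamma(f;\varnothing,Z)$. Also, $\Gamma(f';S',Z')\ge\Gamma(f';\varnothing,Z')$. By the formula in the proof of Theorem 2.2, it suffices to show $K'\to K$, where primes denote quantities computed from $f'$ and $Z'$. Along any sequence with $\mathsf D\to0$, we have $T'\to T$, and $f'\mathbf 1_{Z'}\to f\mathbf 1_Z$ in measure. Hence $H'(z)=T'-\mu(f'\mathbf 1_{Z'}>z)\to H(z)$ at continuity points $z>0$, and $Q'\to Q$ a.e. on $(0,T)$. Bounded convergence gives $K'\to K$. ■

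**Proof of Theorem 3.1:** *Step 1: First stage.* Cubic partition estimates with $h_n\to0$ and $nh_n^{d_X}\to\infty$ are consistent in mean $L^2(P)$ for every regression with a bounded response (Györfi et al., 2002, Theorem 4.2). Each within-arm average is a ratio of two such estimates, and the denominator has a positive limit. It therefore converges in measure, jointly in the sample and $x$. Boundedness, $\mu\ll P$, and integration over $y$ give

$$\mathbf E_{F'}\big[\|\hat v-v'\|+\|\hat\rho-\rho'\|\big]\to0\quad\text{for every }F'.$$

Apply Lemma 3.1 with a fixed $t\in(0,\kappa]$, let $n\to\infty$, and then let $t\downarrow0$. When $W^*(F')>0$, this yields

$$\liminf_ne_n(\hat g^\kappa;F')\ge\liminf_n\mathbf E_{F'}\hat\gamma_n. \tag{A.8}$$

*Step 2: The linear program.* Let $A_1\subset\dots\subset A_m$ be the distinct sets in (3.1), and let $\gamma:=\Gamma(\hat\rho^+;\hat A_{-\kappa},\hat A_\kappa)$. For a probability vector $\pi$, put $w=\sum_j\pi_j\mathbf 1_{A_j}$. Maximizing over the policies allowed in the program gives

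$$\max_g\sum_j\pi_j\Big(\int_{A_j}g\hat\rho^+d\mu-\gamma V(\hat\rho^+\mathbf 1_{A_j})\Big)=V(\hat\rho^+w)-\gamma J(\hat\rho^+,w)\ge0 .$$

By von Neumann's minimax theorem, one $g$ makes every term in parentheses nonnegative. Thus

$$\hat\gamma_n\ge\Gamma(\hat\rho^+;\hat A_{-\kappa},\hat A_\kappa). \tag{A.9}$$

*Step 3: Localization.* Let $N_\kappa:=\{0<|v|\le2\kappa\}\cup(Z\cap\{|\rho|\le\kappa\})$. By Assumption 2.2(ii), $\mu(N_\kappa)\to0$ as $\kappa\downarrow0$. Choose $r$ so that $|v'-v|\le\kappa/2$ and $|\rho'-\rho|\le\kappa/2$ for all $F'\in\mathcal N_r(F)$.

Under such an $F'$, we have $|\hat v-v|<\kappa$ and $|\hat\rho-\rho|<\kappa$ outside a set of $\mu$-measure $o_p(1)$. Outside that set and $N_\kappa$, the sets $\hat A_{-\kappa}$, $\hat A_\kappa$, and $\hat A_\kappa\cap\{\hat\rho>0\}$ agree with $S$, $Z$, and $Z\cap\{\rho>0\}$, respectively. The discrepancy in Lemma A.2 is therefore at most $\kappa\mu(\mathcal X)+3\mu(N_\kappa)+o_p(1)$. Together with (A.8) and (A.9), this proves the first claim in (i). Theorem 2.1 gives the second.

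For (ii), (A.9) implies $\hat\gamma_n\ge\Gamma(\hat\rho^+;\varnothing,\mathcal X)$. Since $\mu(\hat\rho>0)\to\mu(\mathcal X)$ in probability, Lemma A.2 gives $\liminf_n\mathbf E_{F'}\hat\gamma_n\ge\Gamma(\rho';\varnothing,\mathcal X)$. By the proof of Theorem 2.2, this is at least $1/(1+\log R)$. Now apply (A.8). ■

**Proof of Theorem 3.2:** Part (i) is Lemma 3.1 with $\gamma=1$ and $t=n^{-\beta(s)}$. The same $t$ eventually lies in $(0,\kappa]$. Hence (A.8) and Steps 2 and 3 above hold along every $s$-regular sequence, with $\kappa$ independent of $s$. The supremum in (ii) is therefore at least $\Gamma(F)$.

For the converse, fix a rule, $\gamma'>\Gamma(F)$, and a small $\eta>0$. Take the sets $A_j$ in (A.4) and the initial cores $C_1,\dots,C_{m+1}$ from Lemma A.1. Let $\chi_i:\mathcal X\to[0,1]$ be Lipschitz functions with disjoint supports and $\chi_i=1$ on $C_i$. Set

$$s_1:=1,\qquad s_{i+1}:=\tfrac15\min\{s_i,\beta(s_i)\},\qquad\lambda_{n,i}:=n^{-4s_i}.$$

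At the grid points $k/n^3$, $0\le k\le n^3$, draw independent values equal to $\log n$ with probability $1/\log n$ and to zero otherwise. Let $\xi(x)$ be their linear interpolation in the first coordinate of $x$. Then $\mathbf E\xi(x)=1$ and $\Pr(\xi(x)>0)\le2/\log n$. For $0\le j\le m$ and large $n$, define

$$a_{n,j}:=\xi\sum_{i\le j}\lambda_{n,i}\chi_i+\sum_{i>j}\lambda_{n,i}\chi_i .$$

The function $a_{n,0}$ is not random. By (A.4), there is a fixed $j\geq 1$ with $\Phi_{n,j}(a_{n,0})<\gamma'V_j$ for infinitely many $n$.

Suppose that the first coordinates of $x_1,\dots,x_n$ are pairwise more than $2n^{-3}$ apart. Then the values $a_{n,j}(x_i)$ are independent, with means $a_{n,0}(x_i)$. Since $P$ has a bounded density, this separation fails with $P^n$-probability $O(1/n)$. By (A.5),

$$\mathbf E_\xi\Phi_{n,j}(a_{n,j})=\Phi_{n,j}(a_{n,0})+O(1/n).$$

By Markov's inequality, $P\{x:\xi(x)>0\}\le(\log n)^{-1/2}$ with probability tending to one. Since $\Phi_{n,j}\ge0$, for infinitely many $n$ there is a realization with this property and with $\Phi_{n,j}(a_{n,j})\le\gamma'V_j+o(1)$. Let $a_n$ be $a_{n,j}$ at that realization, and use $\xi\equiv0$ for the remaining $n$.

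We have $\sup a_n\le\lambda_{n,m+1}\log n\to0$ and $P(\{a_n=0\}\triangle A_j)\le\eta/2+o(1)$. Thus (A.6) applies. It gives $\liminf_nW^*(F^{a_n})>0$ and

$$\liminf_ne_n(\hat g;F^{a_n})\le\frac{\gamma'V_j+\theta(\eta)}{V_j-\theta(\eta)} .$$

It remains to verify the other two conditions for $s_j$-regularity. We have $|\xi(x)-\xi(x')|\le(\log n)(n^3|x-x'|_\infty)^{s_j}$. The Hölder constant of $a_n$ is therefore $O(n^{-s_j}\log n+\lambda_{n,m+1})=o(1)$, so $a_n\in\mathcal H(s_j)$ for large $n$.

Let $t_n:=n^{-\beta(s_j)}$. By (A.2), the set $\{0<v^{a_n}\le2t_n\}$ is contained in

$$\{0<|v|\le2t_n+2M\sup a_n\}\ \cup\ \{\xi>0\}\ \cup\ \Big\{0<\sum_{i>j}\chi_i\le\frac{4t_n}{\ell\lambda_{n,j+1}}\Big\}.$$

Since $4s_{j+1}<\beta(s_j)$, we have $t_n/\lambda_{n,j+1}\to0$, and all three sets have vanishing $\mu$-measure. The sequence is thus $s_j$-regular. Letting $\eta\downarrow0$ and then $\gamma'\downarrow\Gamma(F)$ completes the proof. ■

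## References

BALL, M. O. AND M. QUEYRANNE (2009): "Toward Robust Revenue Management: Competitive Analysis of Online Booking," *Operations Research*, 57, 950–963.

CHAN, T., V. MARMER, AND K. SONG (2025): "Policy Learning with Compliance Guarantee," Working paper, University of British Columbia.

CHOLAQUIDIS, A., L. MORENO, AND B. PATEIRO-LÓPEZ (2025): "On Standardness: Estimation of the Standardness Constant and Decidability Aspects," arXiv:2306.16295.

DAVIDSON, R. AND J.-Y. DUCLOS (2013): "Testing for Restricted Stochastic Dominance," *Econometric Reviews*, 32, 84–125.

DEVROYE, L. (1982): "Any Discrimination Rule Can Have an Arbitrarily Bad Probability of Error for Finite Sample Size," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4, 154–157.

DEVROYE, L. AND G. LUGOSI (2002): "Almost Sure Classification of Densities," *Journal of Nonparametric Statistics*, 14, 675–698.

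GUR, Y., A. MOMENI, AND S. WAGER (2022): "Smoothness-Adaptive Contextual Bandits," *Operations Research*, 70, 3198–3216.

GYÖRFI, L., M. KOHLER, A. KRZYŻAK, AND H. WALK (2002): *A Distribution-Free Theory of Nonparametric Regression*, Springer.

IM, S., R. KUMAR, M. MONTAZER QAEM, AND M. PUROHIT (2021): "Online Knapsack with Frequency Predictions," *Advances in Neural Information Processing Systems*, 34.

KITAGAWA, T. AND A. TETENOV (2018): "Who Should Be Treated? Empirical Welfare Maximization Methods for Treatment Choice," *Econometrica*, 86, 591–616.

LAN, Y., H. GAO, M. O. BALL, AND I. KARAESMEN (2008): "Revenue Management with Limited Demand Information," *Management Science*, 54, 1594–1609.

LE CAM, L. AND L. SCHWARTZ (1960): "A Necessary and Sufficient Condition for the Existence of Consistent Estimates," *Annals of Mathematical Statistics*, 31, 140–150.

LESHNO, M. AND H. LEVY (2002): "Preferred by 'All' and Preferred by 'Most' Decision Makers: Almost Stochastic Dominance," *Management Science*, 48, 1074–1085.

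MANSKI, C. F. (2004): "Statistical Treatment Rules for Heterogeneous Populations," *Econometrica*, 72, 1221–1246.

RIGOLLET, P. AND R. VERT (2009): "Optimal Rates for Plug-in Estimators of Density Level Sets," *Bernoulli*, 15, 1154–1178.

STONE, C. J. (1977): "Consistent Nonparametric Regression," *Annals of Statistics*, 5, 595–620.

STOYE, J. (2009): "Minimax Regret Treatment Choice with Finite Samples," *Journal of Econometrics*, 151, 70–81.

SUN, L. (2024): "Empirical Welfare Maximization with Constraints," arXiv:2103.15298.

ZHOU, Y., D. CHAKRABARTY, AND R. LUKOSE (2008): "Budget Constrained Bidding in Keyword Auctions and Online Knapsack Problems," *Internet and Network Economics (WINE 2008)*, 566–576.
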